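\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage{tabulary}
\usepackage[square,numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\rd}[1]{\lfloor #1 \rfloor}

\title{Which networks of markets guarantee a pure Cournot equilibrium\\ among nonconvex players?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Games with nonconvex players can be searched for a pure Nash equilibrium by global optimization, but it is rarely known beforehand that there is one to find.
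We determine when the markets alone settle this question.
Consider Cournot players who trade bounded quantities in several markets, each with a twice continuously differentiable inverse demand of negative slope.
We prove that a pure equilibrium exists for \emph{all} compact feasible sets and continuous joint costs if and only if two conditions hold:
marginal revenue is nonincreasing in the rivals' output, and demand is affine in every market that lies on a cycle of the player--market graph.
This extends Novshek's theorem from one market to networks of markets, and it rests on a criterion for more general revenue functions.
When the first condition holds and the graph is a forest, we compute an equilibrium to any accuracy by solving only single-player problems.
With unit capacities, normalized demand and a bounded number of players per market, we also show that the worst-case minimum disequilibrium under the first condition equals the number of independent cycles, up to a logarithmic factor.
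As an application, single-node Cournot players who satisfy the first condition and a simultaneously moving, surplus-maximizing network operator always have an equilibrium, whatever the topology and physics of the network.
\end{abstract}

\section{Introduction}

Start-up costs, indivisible units and nonlinear flow laws make the participants in energy markets nonconvex, and a game among such players may have no pure Nash equilibrium (PNE).
Harwood, Trespalacios, Papageorgiou and Furman \cite{harwood} responded by minimizing the \emph{disequilibrium}, the total amount that the players could gain by deviating.
Their method needs only compact feasible sets and continuous objectives.
It repeatedly solves a global optimization problem in the variables of all the players, and whether an equilibrium exists is learned from the computation.
Their formulation keeps the constraints that link the players separate from the players' own problems, which suggests a question:
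which ways of linking the players make the minimum disequilibrium zero, whoever the players are?

Their gas market example contains a clue.
One player, the transmission company, trades at every node, and every other player trades at a single node.
The graph that joins each player to its markets is then a tree, and it would remain one if the pipelines formed loops.
For the price-taking players of that example, this shape gives no guarantee.
We show that for players who account for their effect on the price, it is decisive.

For a single market the question has a classical answer.
Novshek \cite{novshek} proved that a Cournot equilibrium exists without convex costs if each firm's marginal revenue is nonincreasing in the output of its rivals.
See \cite{kukushkin94} for a short proof and \cite{amir} for log-concave demand.
The result has been extended through best-response potentials \cite{dubey,jensen,kukushkin15}, in settings where each player responds to one scalar summary of the others' decisions.
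A firm that trades in several markets under a joint constraint responds to several.

For several markets, the model goes back at least to \cite{bulow} and is now called network Cournot competition \cite{abolhassani,bimpikis}.
Versions with a network operator are studied in \cite{cai,como}.
Existence in these works comes from convexity of the players' problems or from a potential function.
A potential needs no convexity, but an exact potential for a Cournot market requires affine demand \cite{monderer,slade}.
The theory of supermodular games \cite{topkis} also dispenses with convexity, but it imposes a lattice structure on each player's feasible set and costs.
None of these results covers nonlinear demand together with arbitrary joint costs.

Necessary conditions for guaranteed existence are known in other settings, including weighted congestion games \cite{harks}, cost sharing \cite{gopalakrishnan} and binary-action games on graphs \cite{neary}.
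In cost sharing, a guarantee forces the game to have a potential.
Here a potential turns out to be needed only along cycles of the player--market graph, and monotonicity is enough elsewhere.

Our contributions are the following.
\begin{itemize}
\item We characterize the networks of Cournot markets with smooth, downward-sloping demand that have a PNE for all nonconvex players (Theorem~\ref{thm:cournot}).
Novshek's condition must hold in each shared market, and no market with nonlinear demand may lie on a cycle.
Theorem~\ref{thm:general} gives the criterion for general revenues in markets of substitutes or complements, assuming smooth revenues with nonzero cross effects on the cycles.
\item For forests of such markets we give a decomposition method with no joint problem (Theorem~\ref{thm:forest}).
For players with explicitly listed integer bundles, it finds an exact PNE in polynomial time.
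\item For normalized Cournot markets that satisfy Novshek's condition, we bound the worst-case minimum disequilibrium on every graph from above and below in terms of its cycle rank (Theorem~\ref{thm:rank}).
\item We extend Samuelson's reduction of spatial equilibrium to one optimization problem \cite{samuelson}.
The extension covers nonconvex single-node Cournot players who satisfy Novshek's condition and a nonconvex operator (Corollary~\ref{cor:operator}).
\end{itemize}
Table~\ref{tab:results} places these results among earlier ones.

\begin{table}
\caption{Results on pure equilibria of Cournot markets}
\label{tab:results}
\centering
\small
\begin{tabulary}{\textwidth}{LLLL}
\hline
Source & Players & Demand & Player--market graph \\
\hline
\textbf{This work} (necessary and sufficient) & nonconvex & Novshek's condition; affine on cycles & any \\
Aggregative games \cite{novshek,kukushkin94} & nonconvex & Novshek's condition & one market \\
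Potential games \cite{monderer,slade,abolhassani} & nonconvex & affine & any \\
Concave games \cite{abolhassani,como} & convex & concavity or monotonicity conditions & any \\
Minimum disequilibrium \cite{harwood} (no existence claim) & nonconvex & continuous & any \\
\hline
\end{tabulary}
\end{table}

Section~\ref{sec:defn} defines the game.
Section~\ref{sec:char} states the characterization and proves necessity.
Section~\ref{sec:method} develops the solution method, on which the proof of sufficiency in Appendix~\ref{app:suff} is built.
Section~\ref{sec:rank} treats graphs on which equilibrium can fail, and Section~\ref{sec:ex} gives an example and the application to transmission networks.

\section{Definition of the game and relationship to other models}
\label{sec:defn}

\subsection{Market structures and players}

Let $I$ be a finite set of players and $K$ a finite set of markets.
The \emph{player--market graph} $\Gamma$ is bipartite, with an edge $(i,k)\in E$ when player $i$ may trade in market $k$.
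Let $I_k\neq\emptyset$ be the set of players in market $k$, and let $n_k=|I_k|$.
Each edge has a compact interval $X_{ik}$ of admissible quantities, of length $|X_{ik}|>0$, and a continuous revenue function
\[
\rho_{ik}: X_{ik}\times \sum_{j\in I_k\setminus\{i\}}X_{jk}\to\R .
\]
Its arguments are the player's own quantity and the total quantity of its rivals in that market.
The graph, the intervals and the revenues form a \emph{market structure}.

A \emph{player} is specified by a nonempty compact set $Y_i$ in a Euclidean space, a continuous cost $c_i:Y_i\to\R$, and continuous maps $q_{ik}:Y_i\to X_{ik}$.
It solves
\begin{equation}
\label{player}\tag{$\mathcal A_i$}
g_i^*(x)=\min_{y_i\in Y_i} g_i(x,y_i),\qquad
g_i(x,y_i)=c_i(y_i)-\sum_{k:(i,k)\in E}\rho_{ik}\bigl(q_{ik}(y_i),x_{ik}\bigr).
\end{equation}
This may be a mixed-integer nonlinear program whose constraints couple the player's markets in any way.
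The players are linked by the side constraints
\begin{equation}
\label{eq:side}
x_{ik}=\sum_{j\in I_k\setminus\{i\}}q_{jk}(y_j),\qquad (i,k)\in E .
\end{equation}
Write $x(y)$ for the solution of \eqref{eq:side}.
Following \cite{harwood}, the disequilibrium and its minimum are
\[
D(y)=\sum_{i\in I}\bigl(g_i(x(y),y_i)-g_i^*(x(y))\bigr),\qquad
\delta=\min_{y\in\prod_iY_i}D(y).
\]
The minimum is attained because $D$ is continuous.
An \emph{equilibrium} is a point with $D(y)=0$, so one exists if and only if $\delta=0$.

\begin{definition}
A market structure \emph{guarantees equilibrium} if $\delta=0$ for every choice of players.
\end{definition}

\subsection{Monotone markets}

A function $\rho$ has \emph{decreasing differences} if
\begin{equation}
\label{eq:dd}
\rho(q',x')-\rho(q,x')-\rho(q',x)+\rho(q,x)
\end{equation}
is nonpositive whenever $q\le q'$ and $x\le x'$.
It has \emph{increasing differences} if \eqref{eq:dd} is nonnegative for all such points.

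\begin{assumption}
\label{assm:mono}
In each market, either all revenues have decreasing differences (a market of \emph{substitutes}) or all have increasing differences (a market of \emph{complements}).
\end{assumption}

When $\rho_{ik}$ is $C^2$, we call $\beta_{ik}=\partial_1\partial_2\rho_{ik}$ its \emph{cross effect}.
We regard it as a function of the quantities $(q_{jk})_{j\in I_k}$ in market $k$.
With or without smoothness, we say that the cross effects are \emph{bounded by $B$} if \eqref{eq:dd} is at most $B|q'-q|\,|x'-x|$ in absolute value on every edge.
In that case, any $y_i$ that solves \eqref{player} at $\tilde x$ satisfies
\begin{equation}
\label{eq:perturb}
g_i(x,y_i)-g_i^*(x)\le B\sum_{k:(i,k)\in E}|X_{ik}|\,|x_{ik}-\tilde x_{ik}| .
\end{equation}

\subsection{Relationship to other models}
\label{sec:models}

Let $P_k$ be the inverse demand in market $k$.
A \emph{Cournot player} has $\rho_{ik}(q,x)=qP_k(q+x)$, where a negative quantity is a purchase.
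Its cross effect is $P_k'(q+x)+qP_k''(q+x)$, and Novshek's condition is that this be nonpositive.
The condition holds, for example, for sellers facing concave decreasing demand.

A \emph{surplus-maximizing operator}, as in \cite{cai,como}, has $\rho_{ik}(q,x)=V_k(q+x)$ with $V_k'=P_k$.
This has decreasing differences whenever $P_k$ is continuous and nonincreasing.
If the operator's feasible set and cost are convex and its quantity maps are affine, the first-order condition shows that its optimal decision also maximizes profit at the resulting prices.
Competitive convex arbitrage is therefore a special case.

Nonconvex \emph{price takers} are not of the form \eqref{player}--\eqref{eq:side}, because they hold fixed a price that their own quantity helps to set.
They can lack an equilibrium even in one market with affine demand, as the unit commitment example of \cite{harwood} shows.

\section{Characterization of guaranteed equilibrium}
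\label{sec:char}

\subsection{A cycle criterion}

We write a cycle of $\Gamma$ as $i_1,k_1,i_2,k_2,\dots,i_\ell,k_\ell$, with $\ell\ge2$, distinct vertices, and indices modulo $\ell$.
Thus market $k_t$ is shared by $i_t$ and $i_{t+1}$.
The shortest cycle consists of two players who meet in two markets.

\begin{theorem}
\label{thm:general}
Let Assumption~\ref{assm:mono} hold.
Suppose that on every edge lying on a cycle of $\Gamma$, the revenue is $C^2$ and its cross effect is nowhere zero.
Then the following are equivalent.
\begin{enumerate}
\item[(a)] The market structure guarantees equilibrium.
\item[(b)] An equilibrium exists whenever each player has at most two feasible points.
\item[(c)] For every cycle and all admissible quantities,
\begin{equation}
\label{eq:cycle}
\prod_{t=1}^{\ell}\beta_{i_tk_t}=\prod_{t=1}^{\ell}\beta_{i_{t+1}k_t}.
\end{equation}
\end{enumerate}
\end{theorem}

Equalities between cyclic products of cross derivatives appear in \cite{ewerhart} as necessary conditions for an ordinal potential of a given game.
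Condition \eqref{eq:cycle} is of the same kind, but it involves only the cycles of $\Gamma$ and it characterizes existence.
Clearly (a) implies (b).
That (c) implies (a) is proved in Appendix~\ref{app:suff}.
We now show that (b) implies (c).

Fix a cycle and admissible quantities $\bar q$.
Give player $i_t$ a single decision $\sigma_t\in\{-1,1\}$, and set
\begin{equation}
\label{eq:binary}
q_{i_tk_t}=\bar q_{i_tk_t}+a_t\sigma_t,\qquad
q_{i_{t+1}k_t}=\bar q_{i_{t+1}k_t}+b_t\sigma_{t+1},
\end{equation}
where $a_t,b_t\ne0$ keep the quantities admissible.
All other quantities are fixed at $\bar q$, and the other players have one feasible point.
Every function of two signs $\sigma,\sigma'$ is a linear combination of $1$, $\sigma$, $\sigma'$ and $\sigma\sigma'$.
Choose the cost of $i_t$ to cancel the term of its revenue that is linear in $\sigma_t$.
Up to terms that do not involve $\sigma_t$, its profit is then
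\begin{equation}
\label{eq:profit}
\sigma_t\bigl(J_t^-\sigma_{t-1}+J_t^+\sigma_{t+1}\bigr),
\qquad
J_t^+=a_tb_t\langle\beta_{i_tk_t}\rangle,\quad
J_{t+1}^-=a_tb_t\langle\beta_{i_{t+1}k_t}\rangle .
\end{equation}
Here $\langle\cdot\rangle$ is the average over the rectangle whose corners are given by \eqref{eq:binary}.

\begin{lemma}
\label{lem:binary}
If $\prod_tJ_t^-<0$, then this game has $\delta\ge2\min_t\bigl(|J_t^-|-|J_t^+|\bigr)$.
\end{lemma}
\begin{proof}
For any signs, $\prod_t\sigma_tJ_t^-\sigma_{t-1}=\prod_tJ_t^-<0$, so $\sigma_tJ_t^-\sigma_{t-1}<0$ for some $t$.
By \eqref{eq:profit}, player $i_t$ gains at least $2(|J_t^-|-|J_t^+|)$ by changing its sign.
\end{proof}

\begin{lemma}
\label{lem:obstruction}
Let $\bar q$ be an interior point of $\prod_{(i,k)\in E}X_{ik}$, and suppose that the revenues named below are $C^2$.
In each of the following cases, there are players with at most two feasible points each and no equilibrium.
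\begin{enumerate}
\item[(i)] Two players in one market have $\beta_{ik}\beta_{jk}<0$ at $\bar q$.
\item[(ii)] For some cycle, the two sides of \eqref{eq:cycle} at $\bar q$ are nonzero and have different absolute values.
\end{enumerate}
\end{lemma}
\begin{proof}
In case (i), let the two players choose $\bar q_{ik}+\varepsilon\sigma$ and $\bar q_{jk}+\varepsilon\sigma'$, fix all other quantities, and cancel the linear terms as above.
For small $\varepsilon>0$, one player strictly prefers $\sigma=\sigma'$ and the other strictly prefers $\sigma\neq\sigma'$.

In case (ii), write $\alpha_t=\beta_{i_tk_t}(\bar q)$ and $\gamma_t=\beta_{i_{t+1}k_t}(\bar q)$.
After reversing the cycle if necessary, $\theta=(\prod_t|\gamma_t/\alpha_t|)^{1/\ell}$ exceeds $1$.
The equations $|\gamma_{t-1}d_{t-1}|=\theta|\alpha_td_t|$ are consistent around the cycle, so they have a solution with all $d_t\neq0$.
Choose the signs of the $d_t$ so that $\prod_t\gamma_td_t<0$, and put $a_t=\varepsilon d_t$ and $b_t=\varepsilon$.
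As $\varepsilon\to0$, we have $J_t^-/\varepsilon^2\to\gamma_{t-1}d_{t-1}$ and $J_t^+/\varepsilon^2\to\alpha_td_t$.
Lemma~\ref{lem:binary} gives $\delta>0$ for small $\varepsilon$.
\end{proof}

Under the hypotheses of Theorem~\ref{thm:general}, the two sides of \eqref{eq:cycle} are continuous, nonzero and of the same sign.
If they differ anywhere, their absolute values differ at an interior point.
Lemma~\ref{lem:obstruction}(ii) therefore shows that (b) implies (c).

\subsection{Cournot markets}

For Cournot players, no assumption on the cross effects is needed in advance.

\begin{theorem}
\label{thm:cournot}
Let $\rho_{ik}(q,x)=qP_k(q+x)$ and $0\in X_{ik}$ for every edge.
Suppose that each $P_k$ is $C^2$, with $P_k'<0$ on $\sum_{i\in I_k}X_{ik}$.
The market structure guarantees equilibrium if and only if both of the following hold.
\begin{enumerate}
\item[(i)] In each market with at least two players, $P_k'(q+x)+qP_k''(q+x)\le0$ on the domain of every $\rho_{ik}$.
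\item[(ii)] In each market that lies on a cycle of $\Gamma$, the function $P_k$ is affine on $\sum_{i\in I_k}X_{ik}$.
\end{enumerate}
If either condition fails, there is a game without equilibrium in which each player has at most two feasible points.
\end{theorem}
\begin{proof}
Suppose that (i) and (ii) hold.
Then Assumption~\ref{assm:mono} holds, and in a market on a cycle all cross effects equal the same negative constant.
Theorem~\ref{thm:general} gives the guarantee.

Conversely, suppose that every game with at most two feasible points per player has an equilibrium.
Fix a market with at least two players and drop its index.
With $Q=\sum_jq_j$ and $e=-P''/P'$, we have
\[
\beta_i=P'(Q)\bigl(1-q_ie(Q)\bigr).
\]
If (i) fails, there is an interior profile $q$ with distinct coordinates at which $\max_iq_ie(Q)>1$.
Let $i$ attain the maximum and let $j$ be another player, so that $\theta=q_j/q_i<1$.
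The function $f(t)=tq_ie(tQ)$ is continuous, with $f(0)=0$ and $f(1)>1$.
Hence some $t\in(0,1]$ has $f(t)>1>\theta f(t)$.
The profile $tq$ is interior, and there $\beta_i>0>\beta_j$.
This contradicts Lemma~\ref{lem:obstruction}(i), so (i) holds.

It follows that $q_ie(Q)<1$ at interior profiles.
Indeed, if equality held, a small transfer between $i$ and another player would violate (i).
So the cross effects in all shared markets are negative at interior profiles, and Lemma~\ref{lem:obstruction}(ii) shows that \eqref{eq:cycle} holds there.
Now suppose that our market lies on a cycle, between players $i$ and $j$.
Holding the quantities in the other markets fixed, \eqref{eq:cycle} says that
\[
\frac{1-q_ie(Q)}{1-q_je(Q)}
\]
is constant.
A transfer from $j$ to $i$ leaves $Q$ unchanged.
Unless $e(Q)=0$, it moves the positive numerator and denominator in opposite directions.
Hence $P''=0$ on the interior of its domain, which is (ii).
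\end{proof}

The necessity statement concerns the class of all players \eqref{player}.
A narrower class of costs may have an equilibrium on more market structures.

\section{Solution method for forests}
\label{sec:method}

In this section Assumption~\ref{assm:mono} holds and $\Gamma$ is a forest.
Root each component at a player.
Every market then has one parent player, and every player other than a root has one parent market.
We will show that each subtree can be replaced by a monotone function of one variable.
The method passes these functions toward the root and then passes decisions back.
The two-pass pattern is familiar from the computation of mixed equilibria on trees \cite{kearns}.
Here the point is that a pure solution survives every step.

\subsection{The rounded game}

By translating the arguments of the revenues, we may assume that each $X_{ik}$ has left endpoint $0$.
Choose $h>0$ and sets of \emph{levels} $L_{ik}\subset h\Z\cap X_{ik}$ that contain $0$.
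For $q\in X_{ik}$, let $\rd{q}$ be the largest level in $L_{ik}$ not exceeding $q$.
The \emph{rounded game} has the same problems \eqref{player}, with \eqref{eq:side} replaced by
\[
x_{ik}=\sum_{j\in I_k\setminus\{i\}}\rd{q_{jk}(y_j)}
\ \in\ Z_{ik}:=h\Z\cap\sum_{j\in I_k\setminus\{i\}}X_{jk}.
\]
Only what a player observes is rounded.
Its feasible set is unchanged.

\subsection{Passing through a market}

The first lemma says that the children of a market can be made to act as one monotone player.
It is a constructive, discrete form of single-market results \cite{novshek,kukushkin94,topkis}; see also \cite{acemoglu} on comparative statics.

\begin{lemma}
\label{lem:market}
Let $k$ be a market with parent $i$.
For each child $j$, let $R_j:Z_{jk}\to L_{jk}$ be nonincreasing.
Then for each $v\in h\Z\cap X_{ik}$ there is a vector $s(v)$ with
\begin{equation}
\label{eq:local}
s_j(v)=R_j\Bigl(v+\sum_{l\ne j}s_l(v)\Bigr)\quad\text{for every child }j,
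\end{equation}
and these vectors can be chosen so that $S(v)=\sum_js_j(v)$ is nonincreasing.
The same holds with ``nondecreasing'' in both places.
Each $s(v)$ can be computed from the values and breakpoints of the $R_j$ in a number of operations polynomial in $\sum_j|L_{jk}|$.
\end{lemma}
\begin{proof}
Scale so that $h=1$, and suppose first that the $R_j$ are nonincreasing.
For each positive value $a$ of $R_j$, put
\[
T(j,a)=a+\max\{x\in Z_{jk}:R_j(x)\ge a\}.
\]
List the pairs $(j,a)$ in a fixed order of nonincreasing $T$.
Given $v$, start from $s=0$ and scan the list once.
\emph{Accept} the pair $(j,a)$, setting $s_j\gets a$, if
\[
a>s_j\quad\text{and}\quad v+a+\sum_{l\neq j}s_l\le T(j,a).
\]
The total $Q=v+\sum_ls_l$ never decreases.
Once $(j,a)$ is accepted, $Q\le T(j,a)$ holds for the rest of the scan, because later pairs have no larger $T$.

At the end, let $x_j=Q-s_j$.
If $s_j>0$, then $x_j\le T(j,s_j)-s_j$, so $R_j(x_j)\ge s_j$.
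This inequality is trivial if $s_j=0$.
Suppose that $a=R_j(x_j)>s_j$.
When $(j,a)$ was scanned, $v+\sum_{l\ne j}s_l$ was at most its final value $x_j\le T(j,a)-a$, so the pair would have been accepted.
This contradiction proves \eqref{eq:local}.

Now compare the scans for $v$ and $v+1$.
If they agree throughout, then $S(v+1)=S(v)$.
Otherwise, at the first disagreement a pair $(j,a)$ is accepted for $v$ and rejected for $v+1$.
By integrality, $v+a+\sum_{l\neq j}s_l=T(j,a)$, so the scan for $v$ ends with $Q\ge T(j,a)$.
At that moment the scan for $v+1$ has $Q=T(j,a)+1-(a-s_j)\le T(j,a)$, and later acceptances preserve this bound.
Thus $v+1+S(v+1)\le v+S(v)$, and $S$ is nonincreasing.

If the $R_j$ are nondecreasing, iterate the right side of \eqref{eq:local} from $s=0$.
By induction, the iterates are nondecreasing both in the iteration count and in $v$.
They reach a fixed point within $\sum_j|L_{jk}|$ rounds.
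\end{proof}

\subsection{Passing through a player}

The main difficulty is a player with several child markets.
Its response need not be monotone in the vector of rival quantities, and the rivals' responses are discontinuous.
So neither Tarski's nor Kakutani's theorem applies.
We instead give the player a modified objective whose optimum is automatically consistent with the responses it provokes.

Let $k$ be a child market of player $i$, with levels $0=t_0<\dots<t_n$ in $L_{ik}$.
Let $S_k:L_{ik}\to Z_{ik}$ be nonincreasing if $k$ is a market of substitutes, and nondecreasing otherwise.
For $q\in X_{ik}$ with $\rd q=t_b$, define
\begin{equation}
\label{eq:theta}
\begin{split}
\Theta_{ik}(q)={}&\sum_{a<b}\bigl[\rho_{ik}(t_{a+1},S_k(t_a))-\rho_{ik}(t_a,S_k(t_a))\bigr]\\
&+\rho_{ik}(q,S_k(t_b))-\rho_{ik}(t_b,S_k(t_b)).
\end{split}
\end{equation}
This function is continuous.
It is the area under the player's marginal revenue, evaluated along the rivals' response.
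It differs from a Stackelberg leader's revenue, which would also count the gain from moving the rivals.
The construction is that of Samuelson's net social payoff \cite{samuelson}, and of the payments that implement a monotone allocation rule \cite{rochet}.

\begin{lemma}
\label{lem:theta}
For all $q,z\in X_{ik}$,
\[
\rho_{ik}(z,S_k(\rd q))-\rho_{ik}(q,S_k(\rd q))\le\Theta_{ik}(z)-\Theta_{ik}(q).
\]
\end{lemma}
\begin{proof}
Let $\rd q=t_b$, and consider the continuous function $\phi(z)=\Theta_{ik}(z)-\rho_{ik}(z,S_k(t_b))$.
On the interval where $\rd z=t_a$, it equals
$\rho_{ik}(z,S_k(t_a))-\rho_{ik}(z,S_k(t_b))$ plus a constant.
In either type of market, this is nondecreasing in $z$ if $a>b$, constant if $a=b$, and nonincreasing if $a<b$.
Hence $\phi$ is minimized at $q$.
\end{proof}

For a player $i$ with parent market $p$, and for $x\in Z_{ip}$, consider
\begin{equation}
\label{modified}\tag{$\mathcal B_i$}
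\min_{y_i\in Y_i}\ c_i(y_i)-\rho_{ip}(q_{ip}(y_i),x)-\sum_{k\text{ child of }i}\Theta_{ik}(q_{ik}(y_i)).
\end{equation}
For a root, the term with $\rho_{ip}$ is omitted.
Problem \eqref{modified} has the player's own constraints and no others.
For a player that is not a root, \emph{solving} it will mean finding a global minimizer $\hat y_i(x)$ with the largest value of $q_{ip}$.
Put $R_i(x)=\rd{q_{ip}(\hat y_i(x))}$.

\begin{lemma}
\label{lem:monotone}
The function $R_i$ is nonincreasing if $p$ is a market of substitutes, and nondecreasing if $p$ is a market of complements.
\end{lemma}
\begin{proof}
Let $x<x'$.
The parameter enters \eqref{modified} only through $\rho_{ip}$.
Suppose that this function has decreasing differences and that $q_{ip}(\hat y_i(x))<q_{ip}(\hat y_i(x'))$.
The advantage of $\hat y_i(x')$ over $\hat y_i(x)$ is nonnegative at $x'$, and it is at least as large at $x$.
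So $\hat y_i(x')$ is optimal at $x$, contrary to the choice of $\hat y_i(x)$.
For increasing differences, exchange the roles of $x$ and $x'$.
\end{proof}

\subsection{The method}

\begin{algorithm}
\caption{Equilibrium of the rounded game on a forest}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE a root player in each component of $\Gamma$, and levels $L_{ik}$
\FOR{each vertex other than a root, children before parents}
  \IF{the vertex is a market $k$ with parent $i$}
    \STATE Compute $s^k(v)$ and $S_k(v)$ for $v\in L_{ik}$ by Lemma~\ref{lem:market}, and form $\Theta_{ik}$ by \eqref{eq:theta}
  \ELSIF{the vertex is a player $i$}
    \STATE Find the breakpoints of $R_i$ by bisection, solving \eqref{modified} at each trial point
  \ENDIF
\ENDFOR
\STATE For each root $i$, let $y_i$ solve \eqref{modified}
\FOR{each market $k$, with parent $i$, ancestors before descendants}
  \STATE $v\gets\rd{q_{ik}(y_i)}$
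  \STATE $y_j\gets\hat y_j\bigl(v+S_k(v)-s^k_j(v)\bigr)$ for each child $j$ of $k$
\ENDFOR
\RETURN $y$
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:forest}
Let Assumption~\ref{assm:mono} hold and let $\Gamma$ be a forest.
\begin{enumerate}
\item[(a)] Algorithm~\ref{alg} returns an equilibrium $y$ of the rounded game.
It solves \eqref{modified} once for each root, and at most $|L_{ip}|\lceil\log_2(|Z_{ip}|+1)\rceil$ times for a player $i$ with parent $p$.
\item[(b)] If $L_{ik}=h\Z\cap X_{ik}$ on every edge and the cross effects are bounded by $B$, then
\[
D(y)\le Bh\sum_{(i,k)\in E}(n_k-1)|X_{ik}| .
\]
\item[(c)] The market structure guarantees equilibrium.
\item[(d)] Suppose that each player is given by a list of integer quantity vectors with rational costs, encoded in binary.
Suppose also that the intervals have integer endpoints, and that the revenues at integer points are rational and computable in polynomial time.
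Then an exact equilibrium can be found in polynomial time.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) By induction from the leaves, Lemmas~\ref{lem:market} and~\ref{lem:monotone} show that every $S_k$ and $R_i$ has the required monotonicity.
In the second pass, \eqref{eq:local} gives $\rd{q_{jk}(y_j)}=s_j^k(v)$ for each child $j$ of $k$.
So in the rounded game, player $i$ faces $x_{ik}=S_k(\rd{q_{ik}(y_i)})$ in each child market $k$.
In its parent market, it faces the value at which $y_i$ solves \eqref{modified}.

Let $z_i\in Y_i$ be any deviation.
Applying Lemma~\ref{lem:theta} in each child market shows that $g_i(x,z_i)-g_i(x,y_i)$ is at least the corresponding difference of objective values in \eqref{modified}.
That difference is nonnegative, so $y$ is an equilibrium of the rounded game.

For each positive level $a$, the set $\{x:R_i(x)\ge a\}$ is an initial or final segment of $Z_{ip}$.
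Bisection finds it with $\lceil\log_2(|Z_{ip}|+1)\rceil$ solves.
There are $|L_{ip}|-1$ positive levels, and the second pass uses one more solve.

(b) Rounding changes each $x_{ik}$ by at most $(n_k-1)h$.
Apply \eqref{eq:perturb}.

(c) Use the levels in (b) and let $h\to0$.
The revenues are uniformly continuous, so $D(y)\to0$ even without a bound on the cross effects.
Thus $\delta=0$.

(d) Take $h=1$, and let $L_{ik}$ consist of $0$ and the listed quantities.
Rounding then has no effect.
Problem \eqref{modified} is solved by scanning the list, and the remaining steps take polynomial time by (a) and Lemma~\ref{lem:market}.
\end{proof}

For bounded capacities and market sizes, each player's problem is solved $O(h^{-1}\log h^{-1})$ times.
This count does not depend on the depth of the forest or on the number of markets in which a player trades.
Each solve is still a global optimization problem.

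If producers can freely reduce their output, the log-concave demand of \cite{amir} is covered as well.

\begin{proposition}
Let $\Gamma$ be a forest of Cournot markets with intervals $X_{ik}=[0,u_{ik}]$.
Suppose that each $P_k$ is positive, $C^1$, nonincreasing and log-concave.
Suppose that each player's decision is its quantity vector, that $Y_i$ is closed under decreasing a coordinate toward $0$, and that $c_i$ is nondecreasing.
Then an equilibrium exists.
\end{proposition}
\begin{proof}
The function $H_k=-P_k'/P_k$ is nonnegative and nondecreasing.
Replace the revenue by
\[
\tilde\rho_{ik}(q,x)=\int_0^qP_k(t+x)\max\{0,\,1-tH_k(t+x)\}\,dt\ \ge\ \rho_{ik}(q,x),
\]
which has decreasing differences.
Add $\varepsilon\sum_kq_{ik}$ to each cost, and take an equilibrium from Theorem~\ref{thm:forest}.
Once the integrand vanishes, it stays zero for larger $t$.
No player produces beyond that point, since reducing output would strictly lower its cost.
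Thus $\tilde\rho_{ik}=\rho_{ik}$ at the equilibrium, which is therefore also an equilibrium for the revenues $\rho_{ik}$ and the perturbed costs.
Letting $\varepsilon\to0$ gives $\delta=0$.
\end{proof}

\section{Cycles and minimum disequilibrium}
\label{sec:rank}

When equilibrium is not guaranteed, the graph still controls how badly it can fail.
The \emph{cycle rank} $r$ of $\Gamma$ is the number of edges outside a spanning forest.
We call a Cournot market structure \emph{normalized} if every $X_{ik}$ is $[0,1]$, every $P_k$ is $C^2$ with $P_k'<0$, and all cross effects lie in $[-1,0]$.
Let $\delta^*(\Gamma)$ be the supremum of $\delta$ over all normalized structures on $\Gamma$ and all players.

\begin{theorem}
\label{thm:rank}
Let $\Gamma$ have cycle rank $r\ge1$ and at most $\Delta$ players in each market.
Then
\[
\frac{r}{160\,(\Delta-1)\log_2(2r)}\ \le\ \delta^*(\Gamma)\ \le\ (\Delta-1)\,r .
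\]
Moreover, let $E^\circ$ be the set of edges that lie on cycles.
If a normalized structure has $|P_k''|\le\kappa$ in every market on a cycle, then $\delta\le\kappa(\Delta-1)|E^\circ|/4$ for all players.
\end{theorem}
\begin{proof}
The lower bound is proved in Appendix~\ref{app:lower}.

For the upper bound, cut the $r$ edges outside a spanning forest.
On a cut edge $(i,k)$, freeze $x_{ik}$ at $\bar x_k=(n_k-1)/2$ and absorb the revenue into $c_i$.
On the remaining edges, replace the quantity of each cut edge by $1/2$ in \eqref{eq:side}.
The result is a game on a forest, which has an equilibrium $y$ by Theorem~\ref{thm:forest}.
In a market with $d$ cut edges, the error in $x_{ik}$ is at most $(n_k-1)/2$ on each cut edge and at most $d/2$ on each of the other $n_k-d$ edges.
These errors sum to at most $d(\Delta-1)$.
By \eqref{eq:perturb}, $D(y)\le(\Delta-1)r$.

For the last claim, let $V_k'=P_k$, and on each edge of $E^\circ$ use the revenue
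\[
\tilde\rho_{ik}(q,x)=V_k(q+x)-V_k(q+\bar x_k)+\rho_{ik}(q,\bar x_k).
\]
Its cross effect is $P_k'(q+x)<0$, which is the same for all such edges of market $k$.
By Theorem~\ref{thm:general}, the modified game has an equilibrium.
The difference $\rho_{ik}-\tilde\rho_{ik}$ vanishes at $x=\bar x_k$ and has mixed derivative $qP_k''(q+x)$.
For fixed $x$, it therefore varies by at most $\frac12\kappa|x-\bar x_k|\le\kappa(\Delta-1)/4$ as $q$ ranges over $[0,1]$.
Summing over $E^\circ$ proves the claim.
\end{proof}

We do not know whether the logarithm in the lower bound can be removed.

\section{Examples}
\label{sec:ex}

\subsection{Example: Two firms that meet in two markets}

Let $P_1(Q)=60-Q-Q^2$ and $P_2(Q)=45-10Q$.
Both are concave and decreasing for $Q\ge0$, so each market alone satisfies Novshek's condition.
Firm~1 either stays off or pays a start-up cost of $74$ and sells one unit in each market.
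Firm~2 has three costless units, and sells either $(2,1)$ or $(3,0)$.
The profits are as follows.
\[
\begin{array}{c|cc}
 & \text{firm 2 sells }(2,1) & \text{firm 2 sells }(3,0)\\
\hline
\text{firm 1 off} & 0,\ 143 & 0,\ 144\\
\text{firm 1 on} & -1,\ 121 & 1,\ 120
\end{array}
\]
In each cell exactly one firm can gain, and it gains $1$.
Thus $\delta=1$.
By Theorem~\ref{thm:cournot}, no such example exists if $P_1$ is replaced by a decreasing affine function, or if either firm is barred from either market.

\subsection{Application: Cournot competition on a gas or power network}

Let player $0$ be a surplus-maximizing operator who moves simultaneously with the other players.
Its quantity $q_{0k}(y_0)$ is the net delivery to node $k\in K$, where there is an inverse demand $P_k$.
Balance equations at nodes without a market are part of $Y_0$.
This set may describe the pressure and flow equations of the gas model in \cite{harwood}, AC power flow, line switching or storage.
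It only has to be nonempty and compact.
All other players are Cournot players.

\begin{corollary}
\label{cor:operator}
Suppose that each $P_k$ is continuous and nonincreasing, that the Cournot revenues have decreasing differences, and that each Cournot player trades at one node.
Then there are nonincreasing functions $S_k$ on $X_{0k}$ with the following properties.
For each $t$, the value $S_k(t)$ is the total quantity in an equilibrium of the players at node $k$ when the delivery is fixed at $t$.
Every solution $y_0$ of
\begin{equation}
\label{eq:samuelson}
\max_{y_0\in Y_0}\ \sum_{k\in K}\int_{\min X_{0k}}^{q_{0k}(y_0)}P_k\bigl(t+S_k(t)\bigr)\,dt-c_0(y_0),
\end{equation}
together with these local equilibria at $t=q_{0k}(y_0)$, is an equilibrium of the whole game.
In particular, an equilibrium exists.
\end{corollary}
\begin{proof}
The graph $\Gamma$ is a tree, which we root at the operator.
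Run the first pass of Algorithm~\ref{alg} with the levels of Theorem~\ref{thm:forest}(b), for a sequence $h\to0$.
At each node this gives uniformly bounded nonincreasing functions $t\mapsto S_k^h(\rd t)$, which we express in the original coordinates.
By Helly's selection theorem, a subsequence converges pointwise to a nonincreasing function $S_k$.
For fixed $t$, any limit point of the corresponding local decisions is an exact local equilibrium with total $S_k(t)$.

Since $P_k$ and $S_k$ are nonincreasing, for all $q,z\in X_{0k}$ we have
\[
\int_q^zP_k\bigl(t+S_k(q)\bigr)\,dt\le\int_q^zP_k\bigl(t+S_k(t)\bigr)\,dt .
\]
Summing over $k$ shows that a solution of \eqref{eq:samuelson} is a best response to the local totals that it induces.
A solution exists because the objective is continuous.
\end{proof}

The objective in \eqref{eq:samuelson} is Samuelson's, with the competitive price at each node replaced by a local Cournot price.
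The local price may jump as the delivery varies, and no convexity is used anywhere.
The network problem is solved only once.

Theorem~\ref{thm:general} also shows how far the single-node assumption can be relaxed.
Suppose that the operator trades at every node, that each $P_k$ is $C^2$, that all cross effects are negative, and that the firms' intervals contain $0$.
A node lies on a cycle of $\Gamma$ exactly when some firm trades both there and elsewhere.
That firm then forms a cycle with the operator, and \eqref{eq:cycle} forces $1+qP_k''/P_k'$ to be constant.
The constant is $1$, as $q=0$ shows, so $P_k''=0$.
Conversely, affine demand at these nodes gives \eqref{eq:cycle}.
Equilibrium is therefore guaranteed if and only if demand is affine at every node served by a multi-node firm.

The timing matters in these statements.
If firms anticipate the operator's response, equilibrium can fail even with convex costs \cite{borenstein}.

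\section{Conclusions}

For Cournot markets with smooth, downward-sloping demand, we have determined exactly which market structures have a pure equilibrium for all nonconvex players.
Given Novshek's condition, the only obstruction is a market with nonlinear demand on a cycle of the player--market graph.
Loops and nonconvex physics inside one player's problem play no role.
The criterion can be checked before any optimization is done.
On forests, its proof replaces the joint problem of \cite{harwood} by single-player problems.
On other graphs, the cycle rank bounds the minimum disequilibrium that a general method can encounter in normalized markets.
Two questions left open are the logarithmic gap in Theorem~\ref{thm:rank} and the corresponding characterization when each firm's cost depends only on its total output.

\appendix

\section{Proof of sufficiency in Theorem~\ref{thm:general}}
\label{app:suff}

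Assume (c).
We group the players into teams so that each team has a weighted potential and the team--market graph is a forest.

\paragraph{Teams.}
For each market $k$, partition $I_k$ into \emph{classes}, placing two players in the same class if they are connected in $\Gamma-k$.
Form a graph $\Gamma'$ by replacing each market with one vertex for each of its classes, joined to the members of that class.
A \emph{team} is the set of players in a component of $\Gamma'$.

For every $k$, each team lies in a single component of $\Gamma-k$.
Indeed, two players in a class of another market are connected through that market, and two players in a class of $k$ are connected in $\Gamma-k$ by definition.
Hence the members of a team who trade in $k$, if there are any, form exactly one class.
In particular, every cycle of $\Gamma'$ passes through distinct markets and is a cycle of $\Gamma$.

Join each team to the markets in which its members trade.
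Suppose that this graph had a cycle, passing through a market $k$ between two distinct teams.
The rest of the cycle would place both teams in the same component of $\Gamma-k$.
Their classes at $k$ would coincide, and so would the teams.
The team--market graph is therefore a forest.

\paragraph{Weights.}
If $i\ne j$ are in the same class of $k$, some cycle of $\Gamma$ contains the path $i,k,j$.
Equation \eqref{eq:cycle} says that a product of positive ratios, one for each market of this cycle, equals $1$.
The ratios depend on disjoint sets of variables, so each is constant.
Thus $\beta_{ik}/\beta_{jk}$ is a positive constant.

In each class $A$ of $k$, choose a member $i_0$.
Label the edge $(i,A)$ of $\Gamma'$ by $\lambda_{iA}=\beta_{ik}/\beta_{i_0k}$, or by $1$ if $|A|=1$.
By \eqref{eq:cycle}, the alternating product of the labels around each cycle of $\Gamma'$ is $1$.
Propagating values along a spanning forest therefore gives positive numbers $w_i$ and $\nu_A$ with $\lambda_{iA}=w_i/\nu_A$ on every edge.
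Consequently, when $|A|\ge2$, the function $\beta_{ik}/w_i$ is the same for all $i\in A$.

\paragraph{Potentials.}
Fix a class $A$ of a market $k$, and drop the index $k$.
Let $z$ be the total quantity of the players outside $A$.
We construct a continuous function $\Phi_A$ such that, when one member $i\in A$ changes its quantity, $\Phi_A$ changes by the same amount as $\rho_i/w_i$.

If $A=\{i\}$, take $\Phi_A=\rho_i(q_i,z)/w_i$.

Suppose next that $A=\{i,j\}$ and that the market has no other player.
The function $\rho_j(q_j,q_i)/w_j-\rho_i(q_i,q_j)/w_i$ has zero mixed derivative on a rectangle, so it equals $f(q_j)+\tilde f(q_i)$.
Take $\Phi_A=\rho_i(q_i,q_j)/w_i+f(q_j)$.
This involves only the team's own decisions.

In the remaining case, $A$ contains distinct players $i,j$, and the market has a third player $l$, who may or may not be in $A$.
Let $b$ be the common function $\beta_i/w_i=\beta_j/w_j$, and let $Q$ be the total quantity in the market.
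Then $b$ is a function of $(q_i,Q)$, and it is also a function of $(q_j,Q)$.
Two nearby interior profiles with the same total can be joined in two moves:
a transfer between $i$ and $l$, which fixes $q_j$, and then a move that fixes $q_i$.
So $b$ is locally constant on the convex set of interior profiles with a given total, and hence constant there.
Evaluating $b$ along the main diagonal of the box gives a continuous function $m$ with $b=m(Q)$, first in the interior and then everywhere by continuity.

Choose $V$ with $V''=m$.
For each $a\in A$, the function $\rho_a(q,x)/w_a-V(q+x)$ has zero mixed derivative, so it equals $f_a(q)+\tilde f_a(x)$.
Take
\[
\Phi_A=V\Bigl(\sum_{a\in A}q_a+z\Bigr)+\sum_{a\in A}f_a(q_a).
\]
The first term is a revenue function of the team's total quantity and of $z$.
Its cross effect $m$ has the same sign as the original cross effects in this market.

\paragraph{Conclusion.}
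Let each team $T$ be a single player with feasible set $\prod_{i\in T}Y_i$ and objective
\[
\sum_{i\in T}c_i(y_i)/w_i-\sum_{A\text{ a class within }T}\Phi_A .
\]
Its quantity in a market is the sum of its members' quantities, and all terms that involve only its own decisions are part of its cost.
The game among the teams satisfies Assumption~\ref{assm:mono} and its graph is a forest.
By Theorem~\ref{thm:forest}(c), it has an equilibrium.
A deviation by one member $i$ changes the team's objective by $1/w_i$ times the change in $g_i$.
No member can gain, so this point is an equilibrium of the original game.
\qed

\section{Proof of the lower bound in Theorem~\ref{thm:rank}}
\label{app:lower}

\paragraph{Many cycles with no common market.}
We use the short-cycle argument of Erd\H{o}s and P\'osa \cite{erdos}.
Let $g=2\log_2(2r)\ge2$.
We claim that any subgraph of $\Gamma$ with positive cycle rank has a cycle whose markets can be deleted while lowering the cycle rank by at most $g(\Delta-1)$.

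Repeatedly delete vertices of degree at most one, which does not affect cycles.
If a component is now a cycle, choose it; the rank falls by one.
Otherwise suppress the vertices of degree two.
The resulting multigraph $H$ has minimum degree at least three and cycle rank at most $r$, so it has fewer than $2r$ vertices.
It contains a cycle with at most $g$ edges.
This is clear if it has a loop or parallel edges, and a simple graph of minimum degree at least three on $N$ vertices has a cycle of length less than $2\log_2N$ \cite[Section~1.3]{diestel}.

Delete the markets on the corresponding cycle of $\Gamma$.
This affects the at most $g$ edges of that cycle in $H$, and at most $\Delta-2$ further edges of $H$ at each of its market vertices.
The cycle rank thus falls by at most $g(\Delta-1)$, as claimed.
Repeating until no cycle remains gives at least $r/(g(\Delta-1))$ cycles, no two of which share a market.

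\paragraph{A fixed disequilibrium on each cycle.}
In every market, use a demand $P$ with $P'(0)=-1/5$ and
\[
P''(Q)=-\tfrac15\min\bigl\{1,\max\{0,3-Q\}\bigr\}.
\]
Then $-7/10\le P'<0$ and $-1/5\le P''\le0$, so the structure is normalized.
For $Q\le2$, a player with quantity $q$ has cross effect $-(1+Q+q)/5$.

On one of the cycles, use the game \eqref{eq:binary} with
\[
\bar q_{i_tk_t}=\tfrac14,\qquad \bar q_{i_{t+1}k_t}=\tfrac34,\qquad |a_t|=b_t=\tfrac14,
\]
and with all other quantities in its markets equal to $0$.
The average of $Q$ over each rectangle is $1$, so \eqref{eq:profit} gives $|J_t^+|=9/320$ and $|J_t^-|=11/320$.
Choose the signs of the $a_t$ so that $\prod_tJ_t^-<0$.
By Lemma~\ref{lem:binary}, this game has minimum disequilibrium at least $1/80$.

Finally, play all of these games at once.
A player on several cycles chooses one sign for each and pays the sum of the costs, and all unused quantities are $0$.
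The cycles share no market, so their disequilibria add.
Hence $\delta\ge r/(80\,g(\Delta-1))$, which is the stated bound.
\qed

\begin{thebibliography}{99}
\small

\bibitem{abolhassani}
M.~Abolhassani, M.~Bateni, M.~Hajiaghayi, H.~Mahini and A.~Sawant.
Network Cournot competition.
In \emph{Web and Internet Economics (WINE)}, 15--29, 2014. arXiv:1405.1794.

\bibitem{acemoglu}
D.~Acemoglu and M.~K. Jensen.
Aggregate comparative statics.
\emph{Games and Economic Behavior} 81:27--49, 2013.

\bibitem{amir}
R.~Amir.
Cournot oligopoly and the theory of supermodular games.
\emph{Games and Economic Behavior} 15:132--148, 1996.

\bibitem{bimpikis}
K.~Bimpikis, S.~Ehsani and R.~\.{I}lk{\i}l{\i}\c{c}.
Cournot competition in networked markets.
\emph{Management Science} 65(6), 2019.

\bibitem{borenstein}
S.~Borenstein, J.~Bushnell and S.~Stoft.
The competitive effects of transmission capacity in a deregulated electricity industry.
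\emph{RAND Journal of Economics} 31:294--325, 2000.

\bibitem{bulow}
J.~Bulow, J.~Geanakoplos and P.~Klemperer.
Multimarket oligopoly: strategic substitutes and complements.
\emph{Journal of Political Economy} 93:488--511, 1985.

\bibitem{cai}
D.~Cai, S.~Bose and A.~Wierman.
On the role of a market maker in networked Cournot competition.
\emph{Mathematics of Operations Research} 44(3), 2019. arXiv:1701.08896.

\bibitem{como}
G.~Como, F.~Fagnani, L.~Massai and M.~Vanelli.
Equilibria in network-constrained markets with a system operator.
arXiv:2501.00191.

\bibitem{diestel}
R.~Diestel.
\emph{Graph Theory}, 5th edition. Springer, 2017.

\bibitem{dubey}
P.~Dubey, O.~Haimanko and A.~Zapechelnyuk.
Strategic complements and substitutes, and potential games.
\emph{Games and Economic Behavior} 54:77--94, 2006.

\bibitem{erdos}
P.~Erd\H{o}s and L.~P\'osa.
On independent circuits contained in a graph.
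\emph{Canadian Journal of Mathematics} 17:347--352, 1965.

\bibitem{ewerhart}
C.~Ewerhart.
Ordinal potentials in smooth games.
Working Paper 265, Department of Economics, University of Zurich, 2017.

\bibitem{gopalakrishnan}
R.~Gopalakrishnan, J.~R. Marden and A.~Wierman.
Potential games are necessary to ensure pure Nash equilibria in cost sharing games.
\emph{Mathematics of Operations Research} 39(4), 2014. arXiv:1402.3610.

\bibitem{harks}
T.~Harks and M.~Klimm.
On the existence of pure Nash equilibria in weighted congestion games.
\emph{Mathematics of Operations Research} 37:419--436, 2012.

\bibitem{harwood}
S.~Harwood, F.~Trespalacios, D.~Papageorgiou and K.~Furman.
Equilibrium modeling and solution approaches inspired by nonconvex bilevel programming.
\emph{Computational Optimization and Applications}, doi:10.1007/s10589-023-00524-w. arXiv:2107.01286.

\bibitem{jensen}
M.~K. Jensen.
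Aggregative games and best-reply potentials.
\emph{Economic Theory} 43:45--66, 2010.

\bibitem{kearns}
M.~Kearns, M.~L. Littman and S.~Singh.
Graphical models for game theory.
In \emph{Uncertainty in Artificial Intelligence}, 253--260, 2001.

\bibitem{kukushkin94}
N.~S. Kukushkin.
A fixed-point theorem for decreasing mappings.
\emph{Economics Letters} 46:23--26, 1994.

\bibitem{kukushkin15}
N.~S. Kukushkin.
Cournot t\^atonnement in aggregative games with monotone best responses.
MPRA Paper 66976, 2015.

\bibitem{monderer}
D.~Monderer and L.~S. Shapley.
Potential games.
\emph{Games and Economic Behavior} 14:124--143, 1996.

\bibitem{neary}
P.~R. Neary.
When are complements and substitutes dual?
arXiv:2610.39844, 2026.

\bibitem{novshek}
W.~Novshek.
On the existence of Cournot equilibrium.
\emph{Review of Economic Studies} 52:85--98, 1985.

\bibitem{rochet}
J.-C. Rochet.
A necessary and sufficient condition for rationalizability in a quasi-linear context.
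\emph{Journal of Mathematical Economics} 16:191--200, 1987.

\bibitem{samuelson}
P.~A. Samuelson.
Spatial price equilibrium and linear programming.
\emph{American Economic Review} 42:283--303, 1952.

\bibitem{slade}
M.~E. Slade.
What does an oligopoly maximize?
\emph{Journal of Industrial Economics} 42:45--61, 1994.

\bibitem{topkis}
D.~M. Topkis.
Equilibrium points in nonzero-sum $n$-person submodular games.
\emph{SIAM Journal on Control and Optimization} 17:773--787, 1979.

\end{thebibliography}

\end{document}
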